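\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Euclidean distance compression below the Johnson-Lindenstrauss constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits a random map, chosen without seeing the data, must assign to each of $n$ points so that all squared distances can be recovered up to a factor $1\pm\epsilon$. For points on the unit sphere with minimum distance $m$, the maps of Leroux and Rademacher use $O(\epsilon^{-2}\log n\,(\log\frac1m)^{2.31})$ bits per point. The best known method, quantized random projection, uses $(8+o(1))\epsilon^{-2}\log n\log_2\frac1m$ bits, and this order of magnitude is known to be optimal. We construct a random map into the discrete cube whose leading constant is strictly smaller than $8$.

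We also show that little room remains: no random map, with any recovery procedure, has a leading constant below $4+2\sqrt3\approx7.46$. In the one-way version of the problem, where one point of each pair is known exactly, we prove that $4+2\sqrt3$ is the optimal constant.
\end{abstract}

\section{Introduction}

The usual way to compress a point set without looking at it first is to multiply every point by the same random matrix. The method rests on the following form of the Johnson-Lindenstrauss lemma.

\begin{lemma}[\cite{JL,DG}]\label{lem:JL}
If $G$ is a $k\times d$ matrix with independent $N(0,1)$ entries, $u$ is a unit vector and $0<\epsilon<1$, then
$\prob\bigl(\bigl|\frac1k\|Gu\|^2-1\bigr|>\epsilon\bigr)\le2e^{-(\epsilon^2-\epsilon^3)k/4}$.
\end{lemma}

Our concern is the number of bits. A \emph{scheme of length $N$} is a random map $\varphi:B^d\to\{-1,1\}^N$ together with a decoder. The distribution of $\varphi$ may depend on numerical parameters but not otherwise on the point set $S$. The decoder knows $\varphi$ and the list of codewords $\varphi(S)$, called the \emph{sketch}. It \emph{succeeds} if it reports $\|x-y\|^2$ up to a factor $1\pm\epsilon$ for all distinct $x,y\in S$. We call $S$ an \emph{$(n,m)$-set} if it has at most $n$ points and their pairwise distances are at least $m$.

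The main theorem of Leroux and Rademacher \cite{LR} gives a scheme of length
\[
\Theta\Bigl(\epsilon^{-2}\log n\,\bigl(\log\tfrac1m\bigr)^{2\log_2(\pi/\sqrt2)}\Bigr)
\]
for $(n,m)$-sets on the sphere that satisfy $\epsilon<\min_{x\ne y}(1-|\ip xy|)$. The exponent is about $2.3$. Exponent $1$ is attained by using one sketch of Kushilevitz, Ostrovsky and Rabani \cite{KOR} for each scale (see \cite{IW}), and the resulting order $\epsilon^{-2}\log n\log\frac1m$ cannot be lowered \cite{JW,MWY}. What is left to improve in the length is therefore the leading constant.

The best constant we know of comes from Lemma~\ref{lem:JL}, a union bound, and dithered rounding of the coordinates. For failure probability $\delta$, this standard method gives
\begin{equation}\label{eq:baseline}
N=(4+o(1))\,\epsilon^{-2}\log\frac{n^2}{\delta}\,\log_2\frac1m\qquad(\epsilon,m\to0),
\end{equation}
as one can read off from Lemmas~\ref{lem:bits} and~\ref{lem:conc} below. For $\delta=n^{-o(1)}$, the coefficient of $\epsilon^{-2}\log n\log_2\frac1m$ is the familiar $8$. Our main result is that \eqref{eq:baseline} is not optimal.

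\begin{restatable}{theorem}{mainthm}\label{thm:main}
There are absolute constants $c,C_0,\epsilon_0>0$ with the following property. Let $0<m\le1$, $0<\epsilon\le\epsilon_0$, $n\ge(\epsilon m)^{-C_0}$ and $1/n\le\delta<1$. In every dimension $d$ there is a scheme of length
\[
N\le(4-c)\,\epsilon^{-2}\log\frac{n^2}{\delta}\,\log_2\frac{C_0}{m}
\]
that succeeds with probability at least $1-\delta$ on every $(n,m)$-set $S\subset B^d$.
\end{restatable}

The proof is in Section~\ref{sec:recovery}. With $\delta=n^{-c/4}$, the success probability tends to one and the leading constant is less than $8-c$. Unlike in \cite{LR}, $\epsilon$ need not be small compared with $m$.

The problem also has a \emph{one-way version}. The set is split as $S=S_A\cup S_B$. The decoder receives $\varphi(S_A)$, knows $S_B$ exactly, and must report $\|x-y\|^2$ for $x\in S_B$ and $y\in S_A$. Every scheme for the original problem solves this version, because the decoder can apply $\varphi$ to $S_B$. The next two theorems determine the optimal constant in the one-way version. The second also limits any improvement of Theorem~\ref{thm:main}.

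\begin{restatable}{theorem}{onewaythm}\label{thm:oneway}
For every $\eta>0$ there is $C_\eta$ such that the following holds for $0<m\le1$, $\epsilon\le\epsilon_0(\eta,m)$, $n\ge n_0(\eta)$ and all $d$. There is a one-way scheme of length
\[
N\le(4+2\sqrt3+\eta)\,\epsilon^{-2}\log n\,\log_2\frac{C_\eta}{m}
\]
that succeeds with probability at least $1-\eta$ on every $(n,m)$-set in $B^d$.
\end{restatable}

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
Let $\eta>0$, $m\le m_0(\eta)$, $\epsilon\le\epsilon_0(\eta)$, $n\ge n_0(\eta,m,\epsilon)$ and $d\ge C(\epsilon m)^{-4}\log n$. Every scheme, even a one-way scheme, that succeeds with probability at least $\eta$ on every $(n,m)$-set in $S^{d-1}$ has length
\[
N\ge(4+2\sqrt3-\eta)\,\epsilon^{-2}\log n\,\log_2\frac1m .
\]
\end{restatable}

The sets used to prove Theorem~\ref{thm:lower} satisfy the hypothesis of \cite{LR} whenever $\epsilon<m^2/2$. Letting $n\to\infty$, then $\epsilon\to0$, then $m\to0$, we find that the optimal leading constant lies in $[4+2\sqrt3,\,8)$ for the original problem and equals $4+2\sqrt3$ for the one-way version.

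We do not determine the exact constant for the original problem, and the value of $c$ given by our proof is extremely small. Our decoder also reads the whole sketch and uses the description of $\varphi$, whereas the decoder of \cite{LR} needs only one inner product. We make no claim about its running time.

\subsection{The map $\varphi$ and the recovery of $\|x-y\|^2$ from $\varphi(S)$}

The codeword of $x$ consists of rounded inner products of $x$ with Gaussian vectors, which we call \emph{rows}. Most rows are \emph{common} to all points, as in random projection. A small fraction are \emph{private}, that is, drawn independently for each point.

Averaging private measurements gives the centroid of a large subset of $S$ almost exactly. The private rows also let the decoder split each point of a large cluster as $x=\tilde x+r_x$. The prediction $\tilde x$ is known, and in every direction most of the residuals $r_x$ have a component of size $O(\epsilon)$.

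For each pair, the decoder computes the usual estimate $T_0$ from the common rows. It then computes a second estimate $T_1$ that uses predictions and centroids. The output is obtained by moving $T_0$ a short distance toward $T_1$.

\subsection{Intuition behind the construction}

Let $u=x-y$ and $E=\frac1kG^TG-I$, so that the error of $T_0$ is $u^TEu$. There are two ways to remove part of this error. If the decoder knows a vector $v$ correlated with $u$, it can compute $v^TEv$ and subtract a multiple of it. If instead $\ip{r_x}{r_y}$ is nearly zero, then the observed value of this inner product is mostly noise and can be discarded.

We show that one of these two options is available for all but $n^{2-\gamma}$ pairs, for a constant $\gamma>0$. The reason is that if $r_y$ has a noticeable inner product with many residuals, then it has constant correlation with their centroid. The exceptional pairs do not depend on $G$. For them $T_0$ is already more accurate, because the union bound runs over fewer events.

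The number $4+2\sqrt3=(1+\sqrt3)^2$ arises from the error that remains when $x$ is known. One part of that error depends only on $y$ and has $n$ chances to be large. The other part depends on the pair and has $n^2$ chances. Balancing the two parts is a $2\times2$ eigenvalue problem.

\subsection{Previous variations on random projection}

The constant $4$ in Lemma~\ref{lem:JL} is asymptotically optimal for random linear maps that preserve the norm of a fixed vector \cite{BGK}. Dithered rounding is classical \cite{GS} and was combined with random projection in \cite{Jacques}; see also the randomized rounding in \cite{AK}. The idea of reducing the variance of a random projection by using exactly known quantities appears in \cite{LHC,KH}. Those papers store the extra quantities, whereas our decoder has to find them from the sketch.

Our predictions are built by an energy increment argument in the style of Frieze and Kannan \cite{FK}. Restricting the distance between $T_0$ and the output is the limited translation rule of Efron and Morris \cite{EM}.

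Our lower bound takes from \cite{JW,MWY} the plan of hiding the relevant scale and revealing the coarser information to the decoder. Those papers do not give a leading constant. Fisher information was used for sharp communication bounds on correlation estimation by Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}. Our comparison of a heat flow at two times is in the spirit of Li and Yau \cite{LY}.

\subsection{Distance compression beyond random mappings}

An encoder that sees all of $S$ can do much better than any scheme. Indyk and Wagner \cite{IW} achieve $O(\epsilon^{-2}\log n+\log\log\frac1m)$ bits per point on average. For additive error see Alon and Klartag \cite{AK}, and for the optimal dimension of embeddings adapted to $S$ see Jain \cite{Jain}. The one-way version with few queries is studied in \cite{IWnn}. Our theorems, like that of \cite{LR}, concern maps that encode each point by itself.

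\subsection{Outline of the paper}

Section~\ref{sec:construction} defines $\varphi$ and counts its bits. Section~\ref{sec:recovery} describes the decoders and proves Theorems~\ref{thm:main} and~\ref{thm:oneway}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Two technical lemmas are deferred to the appendix.

\subsection{Notation and preliminaries}

We write $B^d$ for the unit ball and $\log$ for the natural logarithm. All maps are measurable. The letter $C$ denotes a numerical constant that may change from line to line and does not depend on any named constant. We use Bernstein's and Hoeffding's inequalities, Gaussian concentration, and the Gaussian Poincar\'e inequality in their standard forms \cite{BLM}.

\section{The construction of the map $\varphi$}\label{sec:construction}

Let $C_1\ge1$ be the numerical constant of Lemma~\ref{lem:residual} below, and put
\[
c_0=\frac1{52},\qquad \tau=\frac{c_0^2}{100},\qquad \theta=\frac{\tau}{30C_1},\qquad \alpha=\frac{\theta^2}4,\qquad \beta=\frac{\alpha^2}2 .
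\]
We then choose $\gamma\le\beta$, $\sigma$ and $\epsilon_0$, in this order, each sufficiently small in terms of the previous constants. Set
\[
\lambda=\log\frac{n^2}\delta\in[2\log n,3\log n],\qquad k=\lceil4\lambda/\epsilon^2\rceil,\qquad K=\lceil C\epsilon^{-4}\log n\rceil .
\]
The constant $C_0$ is chosen last. Since $n\ge(\epsilon m)^{-C_0}$, we may assume that $n$ is large and that each fixed polynomial in $K$ and $1/m$ appearing below is at most $n^{\gamma}$.

The map first applies a Gaussian projection to $\R^K$ and divides by $2$. By Lemma~\ref{lem:JL}, the projection changes squared distances in $S\cup\{0\}$ by factors $1\pm\epsilon^2$, except with probability $n^{-3}$. So we assume from now on that $S\subset B^K$ and that distances in $S$ are at least $m/4$.

Partition $\R^K$ into cubes of diameter less than $m/4$. Give each cube an independent uniform \emph{tag} in $\{1,\dots,n^5\}$, and give each point the tag of its cube. Except with probability $n^{-3}$, the points of $S$ have distinct tags. We condition on this event.

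We use five independent blocks of standard Gaussian rows in $\R^K$:
\begin{itemize}
\item a common block $G_0$ with $\lceil C\log n\rceil$ rows;
\item a common block $G$ with $k$ rows, of which the first $\lceil\beta k\rceil$ form $G'$ and the rest form $G''$;
\item a private block $H$ with $k_1=\lceil\gamma k/25\rceil$ rows;
\item two private blocks $H_1$ and $H_2$ with one row each.
\end{itemize}
Private blocks are drawn independently for every tag. Each point thus uses
\begin{equation}\label{eq:rows}
k'\le(1+\gamma/22)\cdot4\lambda/\epsilon^2
\end{equation}
rows in total.

Let $\Delta=\sigma m$. For every tag and every row $g$, draw an independent dither $U$, uniform on $[-\Delta/2,\Delta/2]$. The codeword $\varphi(x)$ records the tag of $x$ and, for each of its rows, the integer nearest to $(\ip gx+U)/\Delta$. Multiplying this integer by $\Delta$ and subtracting $U$ gives the \emph{measurement} $\ip gx+e$. Whatever the value of $\ip gx$, the error $e$ is uniform on $[-\Delta/2,\Delta/2]$. Hence the errors are independent of each other and of the rows.

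\begin{lemma}\label{lem:bits}
There is a code of fixed length $k'\log_2(C/\Delta)$ that represents the integers of all points of $S$, except with probability $ne^{-k'/2}$.
\end{lemma}
\begin{proof}
Except with probability $e^{-k'/2}$, the vector of inner products of a given point has norm at most $2\sqrt{k'}$. Its integer vector then has norm at most $(2/\Delta+1)\sqrt{k'}$. By comparing volumes, there are at most $(C/\Delta)^{k'}$ such vectors.
\end{proof}

A point whose integer vector is too long receives an arbitrary codeword. We analyze the untruncated measurements and add the probability of this event to the failure probability.

\begin{lemma}\label{lem:centroid}
Let $i\in\{1,2\}$, and let $A\subset S$ be a set of at least $n^{0.9}$ points chosen independently of $H_i$ and its dithers. With probability at least $1-n^{-10}$, the decoder finds the centroid of $A$ to within $n^{-1/4}$.
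\end{lemma}
\begin{proof}
Let $h_x$ be the row of $x$ in $H_i$. The vectors $h_x(\ip{h_x}x+e_x)$ are independent and have mean $x$. Their coordinates have subexponential norm at most $C$. By Bernstein's inequality in each coordinate, their average over $A$ is within $C\sqrt{K\log n/|A|}\le n^{-1/4}$ of the centroid.
\end{proof}

\section{The recovery of $\|x-y\|^2$ from $\varphi(S)$}\label{sec:recovery}

We first group the points into clusters and construct the predictions. We then show that almost every pair admits an improved estimate, and finally prove the two upper bounds.

For a common block $F$ with rows $g_1,\dots,g_j$, write
\[
E_F(a,b)=\frac1j\sum_{i}\ip{g_i}a\ip{g_i}b-\ip ab .
\]
Suppose that $a$ is a known vector plus a signed sum of at most two points of $S$. Then the decoder knows $\ip{g_i}a+e_i^a$, where $e_i^a$ is centered and $|e^a_i|\le\Delta$. For two such vectors it can compute
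\[
[a,b]_F=\frac1j\sum_i\bigl(\ip{g_i}a+e_i^a\bigr)\bigl(\ip{g_i}b+e_i^b\bigr)-\e\, e_1^ae_1^b .
\]
If $a$ and $b$ are independent of $F$ and its dithers, then Lemma~\ref{lem:conc}(b) shows that, with probability at least $1-2n^{-10}$,
\begin{equation}\label{eq:round}
\bigl|[a,b]_F-\ip ab-E_F(a,b)\bigr|\le C\Delta(\|a\|+\|b\|+\Delta)\sqrt{(\log n)/j}.
\end{equation}

\paragraph{Clusters.}
By \eqref{eq:round} and Lemma~\ref{lem:conc}(a), the block $G_0$ gives numbers $\rho(x,y)$ with
$\|x-y\|\le\rho(x,y)\le2\|x-y\|$ for all $x,y\in S$, except with probability $n^{-3}$.
Let $r$ range over the powers of two in $[m/4,8]$, and let $J$ be the number of these scales.

Put $N_r(x)=\{x'\in S:\rho(x,x')\le r\}$, and call $x$ \emph{$r$-dense} if $|N_r(x)|\ge n^{1-2\gamma}$. For each $r$, choose a maximal family of $r$-dense points $s$ whose sets $N_r(s)$ are disjoint. The sets $X=N_{6r}(s)$ are the \emph{clusters} of scale $r$. There are at most $Jn^{2\gamma}$ clusters in all. A cluster of scale $r$ has diameter at most $12r$. So Lemma~\ref{lem:centroid}, applied with $H_1$, gives the decoder a point of $\R^K$ within $13r$ of every point of the cluster.

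Fix an order on each pair $x,y$, and let $r$ be the scale with $r/2<\rho(x,y)\le r$. If $x$ is $r$-dense, then $N_r(x)$ meets some chosen $N_r(s)$. Hence $\|x-s\|\le2r$ and $\|y-s\|\le3r$, so both points belong to $N_{6r}(s)$. We \emph{assign} the pair to one such cluster. At most $Jn^{2-2\gamma}$ pairs remain unassigned.

When working inside a cluster $X$, we move the origin to its known point and divide all lengths by $13r$. In these units $X\subset B^K$, the rounding step is at most $\sigma$, and every assigned pair satisfies $c_0\le\|x-y\|\le1$.

\begin{lemma}\label{lem:residual}
Let $t=C_1\epsilon$, where $C_1$ is a large numerical constant, and let $X$ be a cluster. From the block $H$, the decoder can compute vectors $\tilde x$, $x\in X$, such that with probability at least $1-n^{-10}$ the residuals $r_x=x-\tilde x$ satisfy the following.
\begin{enumerate}
\item[(a)] For every unit vector $w$, at most $2n^{1-5\gamma}$ points $x\in X$ have $|\ip{r_x}w|>3t$.
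\item[(b)] All points have $\|r_x\|\le7K$. All but $n^{1-5\gamma}$ points are \emph{good}, meaning that $\ip{\tilde x}{r_x}\ge0$. Good points have $\|\tilde x\|,\|r_x\|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z_x$ be the average of $h(\ip hx+e)$ over the rows $h$ of $x$ in $H$, and put $\xi_x=z_x-x$. The vectors $\xi_x$ are independent. For a fixed unit vector $w$, apply Lemma~\ref{lem:conc} with $s=13\gamma\log n$. Since $s/k_1\le C\epsilon^2$, we get
\[
\prob(|\ip{\xi_x}w|>t/2)\le n^{-12\gamma}
\]
with a constant $C_1$ that does not depend on $\gamma$. By Hoeffding's inequality, the number of points with $|\ip{\xi_x}w|>t/2$ exceeds $n^{1-12\gamma}+n^{0.6}$ with probability at most $\exp(-2n^{0.2})$.

Except with probability $nk_1e^{-K/2}$, all rows have norm at most $2\sqrt K$. In that case $\|z_x\|\le6K$ and $\|\xi_x\|\le7K$. The unit sphere has a $t/(14K)$-net of size at most $\exp(n^{0.1})$. A union bound over this net shows that, with the stated probability,
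\begin{equation}\label{eq:noise}
\#\{x\in X:|\ip{\xi_x}w|>t\}\le n^{1-11\gamma}\qquad\text{for every unit vector }w .
\end{equation}

The decoder now builds a closed convex set $P\ni0$, starting from $P=\R^K$. Let $\Pi_P$ be the nearest point map onto $P$. As long as some unit vector $w$ has $|\ip{\Pi_Pz_x}w|>2t$ for more than $n^{1-5\gamma}$ points $x$, replace $P$ by
\[
P'=P\cap\{z:|\ip zw|\le t\}.
\]
Since $P'\subset P$ and $P$ is convex,
\[
\|z-\Pi_{P'}z\|^2\ge\|z-\Pi_Pz\|^2+\|\Pi_Pz-\Pi_{P'}z\|^2 .
\]
Each step therefore increases $\sum_x\|z_x-\Pi_Pz_x\|^2$ by at least $t^2n^{1-5\gamma}$. This sum is at most $36K^2n$, so the process stops after at most $n^{6\gamma}$ steps.

For the final $P$, put $\tilde x=z_x-\Pi_Pz_x$, so that $r_x=\Pi_Pz_x-\xi_x$. Part (a) follows from the stopping rule and \eqref{eq:noise}. We also have $\|r_x\|\le1+\|z_x\|\le7K$.

By \eqref{eq:noise}, all but $n^{6\gamma}n^{1-11\gamma}$ points have $\xi_x\in P$. For these points, convexity gives
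$\ip{\tilde x}{r_x}=\ip{z_x-\Pi_Pz_x}{\Pi_Pz_x-\xi_x}\ge0$.
Finally, a good point has $\|\tilde x\|^2+\|r_x\|^2\le\|x\|^2\le1$.
\end{proof}

Let $n_1=\lceil n^{1-4\gamma}\rceil$. In the rest of the proof of Theorem~\ref{thm:main}, $A$ ranges over the subsets of $X$ of size $n_1$. Define
\[
r_A=\frac1{n_1}\sum_{x\in A}r_x,\qquad \omega(b)=\max_A|\ip{r_A}b| .
\]
Applying Lemma~\ref{lem:residual} in the direction of $r_A$ gives
\begin{equation}\label{eq:mean}
\|r_A\|\le3t+14Kn^{-\gamma}\le4t .
\end{equation}
Call a pair $x,y$ assigned to $X$ \emph{regular} if
\begin{enumerate}
\item[(i)] $x$ and $y$ are good;
\item[(ii)] $|\ip{r_x}{\tilde y}|\le3t$ and $|\ip{r_y}{\tilde x}|\le3t$;
\item[(iii)] $|\ip{r_x}{r_y}|\le\tau\epsilon$ or $\omega(r_x-r_y)>\tau\epsilon/2$.
\end{enumerate}
All other pairs, including the unassigned ones, are \emph{exceptional}. The clusters, the residuals and the set of exceptional pairs are determined by $G_0$, $H_1$, $H$ and their dithers. We now fix these blocks and assume that the events above hold.

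\begin{lemma}\label{lem:regular}
There are at most $n^{2-\gamma}$ exceptional pairs.
\end{lemma}
\begin{proof}
Consider one cluster. By Lemma~\ref{lem:residual}, at most $Cn^{2-5\gamma}$ of its pairs violate (i) or (ii).

For (iii), fix $y$. If $\omega(r_y)\le\tau\epsilon$, then fewer than $2n_1$ points $x$ have $|\ip{r_x}{r_y}|>\tau\epsilon$. Otherwise choose $A$ with $|\ip{r_A}{r_y}|>\tau\epsilon$. By Lemma~\ref{lem:residual}(a) and \eqref{eq:mean}, all but $2n^{1-5\gamma}$ points $x$ have $|\ip{r_A}{r_x}|\le12t^2\le\tau\epsilon/2$. For these points $\omega(r_x-r_y)>\tau\epsilon/2$.

Thus each cluster contributes at most $Cn^{2-4\gamma}$ exceptional pairs. Including the unassigned pairs, the total is at most $CJn^{2-2\gamma}\le n^{2-\gamma}$.
\end{proof}

The next lemma lets the decoder estimate $\omega$ and find a set that nearly attains the maximum, using only the rows of $G'$.

\begin{lemma}\label{lem:select}
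Let $x,y$ be a regular pair and $b=r_x-r_y$. With probability at least $1-n^{-8}$, every $A$ satisfies
\[
\Bigl|\frac1{n_1}\sum_{x'\in A}[r_{x'},b]_{G'}-\ip{r_A}b\Bigr|\le\frac{\tau\epsilon}{10}.
\]
\end{lemma}
\begin{proof}
The block $G'$ has $j=\lceil\beta k\rceil$ rows, so $\sqrt{(\log n)/j}\le\epsilon/\sqrt\beta$. We have $\|b\|\le2$, and the average of $\|r_{x'}\|$ over any $A$ is at most $2$. By \eqref{eq:round}, applied to each $x'$, rounding contributes at most $C\sigma\epsilon/\sqrt\beta$.

It remains to bound $E_{G'}(r_A,b)$, and we may assume $b\ne0$. Splitting each row into its components along $b$ and orthogonal to $b$ gives
\[
E_{G'}(r_A,b)=(\chi^2-1)\ip{r_A}b+\frac{\chi\|b\|}{\sqrt j}\ip{r_A}g .
\]
Here $j\chi^2$ is a chi-square variable with $j$ degrees of freedom, and $g$ is a standard Gaussian vector in $b^\perp$. Neither depends on $A$. Except with probability $2n^{-10}$, we have $|\chi^2-1|\le C\epsilon/\sqrt\beta\le1$.

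For $s=\sqrt{8\gamma\log n}$ and every $A$,
\[
|\ip{r_A}g|\le s+\frac1{n_1}\sum_{x'\text{ good}}\bigl(|\ip{r_{x'}}g|-s\bigr)_++\frac1{n_1}\sum_{x'\text{ not good}}|\ip{r_{x'}}g| .
\]
The right side has expectation at most $s+n^{4\gamma}e^{-s^2/2}+7Kn^{-\gamma}\le s+2$. By \eqref{eq:mean}, the function $\omega$ is $4t$-Lipschitz. So $\omega(g)\le s+2+Ct\sqrt{\log n}$ except with probability $n^{-10}$.

The total error is at most $C(\sqrt\gamma+\sigma+t)\epsilon/\sqrt\beta$. This is at most $\tau\epsilon/10$ by the choice of $\gamma$, $\sigma$ and $\epsilon_0$.
\end{proof}

We can now prove the two upper bounds, which we repeat for convenience.

\mainthm*
\begin{proof}
For a pair $x,y$ put $u=x-y$, $T=\|u\|^2$ and $T_0=[u,u]_G$. If the pair is assigned to a cluster, we work in the units of that cluster and write
\[
u=p+b,\qquad p=\tilde x-\tilde y,\qquad b=r_x-r_y .
\]
The decoder computes
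\[
\hat\omega=\max_A\Bigl|\frac1{n_1}\sum_{x'\in A}[r_{x'},b]_{G'}\Bigr|
\]
and distinguishes three cases.
\begin{enumerate}
\item If $\|p\|\ge\theta$, it sets $v=p/\|p\|$.
\item If $\|p\|<\theta$ and $\hat\omega\ge0.4\tau\epsilon$, it takes a maximizing set $A$. It estimates $r_A$ by applying Lemma~\ref{lem:centroid} with $H_2$ and subtracting the average prediction. It lets $v$ be the unit vector in the direction of this estimate.
\item If $\|p\|<\theta$ and $\hat\omega<0.4\tau\epsilon$, no vector $v$ is needed.
\end{enumerate}
It then sets
\[
T_1=\begin{cases}[u,u]_{G''}-\alpha E_{G''}(v,v)&\text{in cases 1 and 2,}\\ [u,u]_G+2[r_x,r_y]_G&\text{in case 3.}\end{cases}
\]
If the pair is unassigned or $v$ is undefined, it sets $T_1=T_0$. The output is the point closest to $T_1$ in the interval with center $T_0$ and radius $\gamma\epsilon T_0/16$.

In the estimates below, the rounding errors \eqref{eq:round} and the terms $s/k$ in Lemma~\ref{lem:conc}(a) contribute at most $C(\sigma+\epsilon)\epsilon T/c_0^2$. This is less than $\gamma\epsilon T/1000$.

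\emph{The estimate $T_0$.} Apply Lemma~\ref{lem:conc}(a) to $uu^T$ with $s=\lambda+3$. Except with probability $\delta/20$,
\begin{equation}\label{eq:all}
|T_0-T|\le(1+\gamma/100)\epsilon T\qquad\text{for all pairs.}
\end{equation}
For the exceptional pairs, which do not depend on $G$, use $s=\lambda-\frac34\gamma\log n\le(1-\gamma/4)\lambda$. By Lemma~\ref{lem:regular}, except with probability $2\delta n^{-\gamma/4}$,
\begin{equation}\label{eq:exc}
|T_0-T|\le(1-\gamma/8+\gamma/100)\epsilon T\qquad\text{for all exceptional pairs.}
\end{equation}

\emph{The estimate $T_1$.} We claim that, outside events of total probability at most $\delta/5$,
\begin{equation}\label{eq:reg}
|T_1-T|\le(1-\gamma/8)\epsilon T\qquad\text{for all regular pairs.}
\end{equation}

In case 1, properties (i) and (ii) give $\ip pb\ge-6t$. Hence $\ip vu\ge\theta-6t/\theta\ge\theta/2$.

In case 2, Lemma~\ref{lem:select} gives $|\ip{r_A}b|\ge0.3\tau\epsilon$, while $\|r_A\|\le4C_1\epsilon$ by \eqref{eq:mean}. The set $A$ does not depend on $H_2$, so $r_A$ is estimated to within $n^{-1/4}/m\le\epsilon^2$. Hence $|\ip vb|\ge\tau/(15C_1)=2\theta$, and so $|\ip vu|\ge\theta$.

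In both cases $\ip uv^2\ge\alpha$. Since $T\le1$, this gives
\[
\|uu^T-\alpha vv^T\|_F^2=T^2-2\alpha\ip uv^2+\alpha^2\le T^2-\alpha^2\le(1-2\beta)T^2 .
\]
The vector $v$ and the choice of case are independent of $G''$, which has at least $(1-\beta)k-1$ rows. Apply Lemma~\ref{lem:conc}(a) to $uu^T-\alpha vv^T$ with $s=\lambda+3$. Since
\[
\sqrt{\frac{1-2\beta}{1-\beta}}\le1-\frac\beta2\le1-\frac\gamma2,
\]
we obtain \eqref{eq:reg} in cases 1 and 2, except with probability $\delta/20$.

In case 3, Lemma~\ref{lem:select} gives $\omega(b)<\tau\epsilon/2$. By (iii), $|\ip{r_x}{r_y}|\le\tau\epsilon\le\epsilon T/100$. Up to rounding errors,
\begin{equation}\label{eq:case3}
T_1-T=2\ip{r_x}{r_y}+E_G(r_x,r_x)+E_G(r_y,r_y)+E_G(p,u+b).
\end{equation}
None of these vectors depends on $G$. Over all clusters there are at most $Jn^{1+2\gamma}$ residuals. Apply Lemma~\ref{lem:conc}(a) to each of them with $s=0.7\lambda$, noting that $e^{-0.7\lambda}\le\delta n^{-1.1}$. Except with probability $\delta/20$, all residuals satisfy
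\[
|E_G(r_x,r_x)|\le0.85\epsilon\|r_x\|^2 .
\]
Similarly, taking $s=\lambda+3$, all assigned pairs satisfy $|E_G(p,u+b)|\le2\epsilon\|p\|\|u+b\|$ except with probability $\delta/20$.

In case 3 this last bound is at most $6\theta\epsilon\le\epsilon T/100$. Moreover
\[
\|r_x\|^2+\|r_y\|^2=\|b\|^2+2\ip{r_x}{r_y}\le(\|u\|+\theta)^2+2\tau\epsilon\le1.01T .
\]
Thus \eqref{eq:case3} gives $|T_1-T|\le0.9\epsilon T$, which completes the proof of \eqref{eq:reg}.

\emph{The output.} For an exceptional pair, the output is within $\gamma\epsilon T_0/16$ of $T_0$. By \eqref{eq:exc}, its error is at most $(1-\gamma/20)\epsilon T$. For a regular pair, the output either equals $T_1$ or lies between $T_0$ and $T_1$ at distance $\gamma\epsilon T_0/16$ from $T_0$. The same bound then follows from \eqref{eq:all} and \eqref{eq:reg}. In both cases we used $\frac1{16}-\frac1{100}>\frac1{20}$ and $T_0=(1\pm2\epsilon)T$.

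The other bad events have total probability at most $n^{-2}$, so the failure probability is less than $\delta$. Taking the first projection into account, the relative error is at most $(1-\gamma/21)\epsilon$.

Finally, run the construction with $\epsilon/(1-\gamma/21)$ in place of $\epsilon$. By \eqref{eq:rows}, the number of rows becomes at most $(4-\gamma/6)\lambda/\epsilon^2$. By Lemma~\ref{lem:bits}, each row costs $\log_2(C/(\sigma m))$ bits. The tag costs less than one further bit per row. The theorem follows with $c=\gamma/6$.
\end{proof}

\onewaythm*
\begin{proof}
We use two common blocks $G_0$ and $G$ of rows in $\R^d$, rounded with step $\sigma m$, where now $\sigma$ is small in terms of $\eta$. The block $G$ has $k=\lceil(4+2\sqrt3+\eta/2)\epsilon^{-2}\log n\rceil$ rows. Put $\nu=\sqrt{(\log n)/k}$. All events below hold with probability tending to one as $n\to\infty$.

For $y\in S_A$, let $y^*$ be the nearest point to $y$ in the convex hull of $S_B$. We first locate $y^*$. Choose an integer $q$ with $3q^{-1/4}\le\sigma m^2$, and let $\mathcal N$ be the set of averages of $q$ points of $S_B$, with repetition allowed. Then $|\mathcal N|\le n^q$. Every point of the hull is within $q^{-1/2}$ of $\mathcal N$, by Maurey's argument of averaging $q$ independent samples.

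Let $G_0$ have $\lceil Cq^2\log n\rceil$ rows, which is negligible compared with $k$ when $\epsilon\le\epsilon_0(\eta,m)$. By Lemma~\ref{lem:conc}, this block estimates $\|y-p\|^2$ to within $q^{-1/2}$ for all $y\in S_A$ and $p\in\mathcal N$. Let $\tilde y\in\mathcal N$ minimize the estimate. Convexity gives
\[
\|\tilde y-y^*\|^2\le\|y-\tilde y\|^2-\|y-y^*\|^2\le7q^{-1/2},
\]
so $\|\tilde y-y^*\|\le\sigma m^2$.

For $x\in S_B$ and $u=y-x$, the decoder outputs $[u,u]_G-E_G(\tilde y-x,\tilde y-x)$. Put $w=y-y^*$ and $a=y^*-x$. Since $\tilde y$ is independent of $G$, Lemma~\ref{lem:conc} shows that the error of this output is within $C\sigma\nu\|u\|^2$ of
\begin{equation}\label{eq:oneway}
E_G(u,u)-E_G(a,a)=E_G(w,w)+2E_G(a,w).
\end{equation}

We may assume $w\ne0$. Since $\ip aw\ge0$, we can write $u=u_1f_1+u_2f_2$, where $f_1=w/\|w\|$, the unit vector $f_2$ is orthogonal to $f_1$, $u_1\ge\|w\|$ and $u_2\ge0$. Put $X_1=E_G(f_1,f_1)$ and $X_2=\sqrt2E_G(f_1,f_2)$, with $X_2=0$ if $u_2=0$. Then \eqref{eq:oneway} equals
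\[
(2u_1\|w\|-\|w\|^2)X_1+\sqrt2\,\|w\|u_2X_2 .
\]
Its absolute value is at most
\begin{equation}\label{eq:eigen}
u_1^2|X_1|+\sqrt2\,u_1u_2|X_2|\le\tfrac12\Bigl(|X_1|+\sqrt{X_1^2+2X_2^2}\Bigr)\|u\|^2 ,
\end{equation}
where we bounded a quadratic form in $(u_1,u_2)$ by its largest eigenvalue.

The variable $X_1$ depends on the pair only through $y$. So Lemma~\ref{lem:conc}(a) gives $|X_1|\le(2+\sigma)\nu$ for all $y$. The matrices $f_1f_1^T$ and $(f_1f_2^T+f_2f_1^T)/\sqrt2$ are orthonormal. Applying the same lemma to a fixed fine net of their unit combinations gives $(X_1^2+X_2^2)^{1/2}\le(\sqrt8+\sigma)\nu$ for all pairs.

The function $z+\sqrt{16-z^2}$ increases on $[0,2]$. So \eqref{eq:eigen} is at most $(1+\sqrt3+C\sigma)\nu\|u\|^2$. For small $\sigma$, the total error is therefore at most $\epsilon\|u\|^2$. Lemma~\ref{lem:bits} gives the length.
\end{proof}

\section{The lower bound on the number of bits}\label{sec:lower}

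We first show that any map with few bits has a scale at which it is no more informative than a projection of the corresponding dimension (Lemma~\ref{lem:scale}). We then build a random point set that contains a hard configuration at every scale. The notation of this section is independent of the previous two.

Fix $7\le c_1<c_2<4+2\sqrt3$. Let $L=\log n$, and let $\varphi$ be a deterministic map of length
\begin{equation}\label{eq:short}
N\le c_1\epsilon^{-2}L\log_2(1/m).
\end{equation}
Choose $\theta$ small in terms of $c_1,c_2$, and then $m$ and $\epsilon$ small in terms of $c_1,c_2,\theta$. The notation $O(\theta)$ hides a numerical constant. The notations $O(1)$, $O(L)$ and $o(1)$ refer to $n\to\infty$ with these parameters fixed, and they are uniform in $\varphi$ and $d$. Put
\[
\kappa=c_2L/\epsilon^2,\qquad \nu=\sqrt{L/\kappa}=\epsilon/\sqrt{c_2},\qquad v=(2-C_2\theta)\nu,
\]
where $C_2$ is a large numerical constant. Let $t_i=2m^2e^{\theta i}$ for $0\le i\le I$, where $I$ is the largest index with $t_I\le\theta$.

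Let $d'=\lfloor d/2\rfloor$, and let $\T=(\R/2\pi\mathbb Z)^{d'}$ carry its uniform probability measure, written $|\cdot|$. We embed $\T$ in $S^{d-1}$ by
\[
\iota(y)=d'^{-1/2}(\cos y_j,\sin y_j)_{j\le d'},
\]
and write $\varphi(y)$ for $\varphi(\iota(y))$.

Let $Y$ be uniform on $\T$, let $M=\varphi(Y)$, and let $W_s=Y+\sqrt sZ$ with $Z$ an independent standard Gaussian vector. For $A\subset\T$ of positive measure, define
\begin{align*}
p^A_s(\mu,w)&=\prob(M=\mu,\ Y\in A\mid W_s=w),\qquad p_s=p_s^{\T},\\
H^A(s)&=\e\bigl[-\log p_s^A(M,W_s)\bigm|Y\in A\bigr],\\
J^A(s)&=\e\bigl[\|\nabla_w\log p_s^A(M,W_s)\|^2\bigm|Y\in A\bigr].
\end{align*}
Codewords of probability zero are ignored. Given $Y\in A$, the pair $(M,W_s)$ has density $p_s^A/|A|$. Summing Lemma~\ref{lem:heat}(a) over the codewords shows that $(H^A)'=J^A/2$ and that $J^A$ is nonincreasing.

\begin{lemma}\label{lem:scale}
For large $n$ there are a scale $t=t_i\ge t_0/\theta$ and a set $A$ with $|A|\ge\theta/(4I+4)$ such that:
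\begin{enumerate}
\item[(a)] $tJ^A(t)\le(1+2\theta)\kappa$.
\item[(b)] Given $Y\in A$, with probability $1-o(1)$,
\begin{equation}\label{eq:likelihood}
p_{t(1+\omega v)}(M,W_t)\ge n^{-1+3\theta}\,p_t(M,W_t)\qquad\text{for both }\omega=\pm1 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H_y(s)=\e[-\log p_s(\varphi(y),y+\sqrt sZ)]\ge0$. Its average over $y$ is the entropy of $M$ given $W_s$, which is at most $N\log2$. For every $A$, the inequality $p_s^A\le p_s$ and Jensen's inequality give
\begin{equation}\label{eq:compare}
0\le H^A(s)-\e[H_Y(s)\mid Y\in A]=\e\Bigl[\log\frac{p_s}{p_s^A}(M,W_s)\Bigm|Y\in A\Bigr]\le\log\frac1{|A|}.
\end{equation}

\emph{Choice of the scale.} By Markov's inequality, $H_y(t_I)\le(1+\theta)N\log2$ on a set of measure at least $\theta/2$. For $y$ in this set, let $i(y)$ minimize $H_y(t_i)-\kappa\theta i/2$. Comparing with $i=I$ and using \eqref{eq:short}, we get
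\[
\theta\,i(y)\ge\theta I-\frac{2(1+\theta)N\log2}\kappa\ge2\Bigl(1-(1+\theta)\frac{c_1}{c_2}\Bigr)\log\frac1m-\log\frac2\theta-\theta\ge\log\frac1\theta
\]
for small $m$. Choose a set $A_1$ of measure at least $\theta/(2I+2)$ on which $i(y)$ takes a single value $i$, and put $t=t_i$. By minimality, every $y\in A_1$ satisfies $H_y(t)\le H_y(t_I)=O(L)$ and
\[
H_y(t)-H_y(t_j)\le\frac\kappa2\log\frac t{t_j}\qquad(j\le i).
\]

Let $A\subset A_1$ be any set with $|A|\ge|A_1|/4$. By \eqref{eq:compare}, the last inequality also holds for $H^A$, up to an additive $O(1)$. Taking $j=i-1$ and using the monotonicity of $J^A$, we find
\[
t(1-e^{-\theta})J^A(t)\le\kappa\theta+O(1).
\]
This proves (a) for every such $A$. Rounding $s$ down to the grid also gives
\begin{equation}\label{eq:profile}
H^A(t)-H^A(s)\le\frac\kappa2\Bigl(\log\frac ts+\theta\Bigr)+O(1)\qquad(\theta t\le s\le t).
\end{equation}

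\emph{The mean of the log-likelihood ratio.} Fix $\omega=\pm1$ and put $t'=t(1+\omega v)$. For $s\in[\theta t,t]$ let
\[
\psi(s)=s+\frac{\omega v(s-\theta t)^2}{(1-\theta)^2t},
\]
so that $\psi(\theta t)=\theta t$ and $\psi(t)=t'$. Sum Lemma~\ref{lem:heat}(c) over the codewords, integrate by parts, and use \eqref{eq:profile}:
\begin{align*}
\e\Bigl[\log\frac{p_t^A}{p_{t'}^A}(M,W_t)\Bigm|Y\in A\Bigr]
&\le(1+O(\theta))v^2\int_{\theta t}^t(s/t-\theta)^2\,dH^A(s)\\
&=(1+O(\theta))v^2\int_\theta^12(z-\theta)\bigl(H^A(t)-H^A(zt)\bigr)\,dz\\
&\le(1+O(\theta))\frac{\kappa v^2}4+O(1).
\end{align*}
The last step uses $\int_0^12z\log(1/z)\,dz=1/2$.

Let $\Lambda=\log(p_t/p_{t'})(M,W_t)$ and $F(y)=\e[\Lambda\mid Y=y]$. By \eqref{eq:compare}, the inequality $p_{t'}\ge p_{t'}^A$, and the choice of $C_2$,
\[
\e[F(Y)\mid Y\in A]\le(1-4\theta)L .
\]
This holds for every $A\subset A_1$ with $|A|\ge|A_1|/4$. Hence the part of $A_1$ where $F>(1-4\theta)L$ has measure less than $|A_1|/4$. Remove this part for both signs $\omega$, and let $A$ be what remains. Then $|A|\ge|A_1|/2$.

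\emph{Concentration.} For $y\in A$, the Gaussian Poincar\'e inequality and Lemma~\ref{lem:heat}(b) give
\[
\operatorname{Var}(\Lambda\mid Y=y)\le2t\,\e\bigl[\|\nabla\log p_t\|^2+\|\nabla\log p_{t'}\|^2\bigm|Y=y\bigr]\le C\bigl(2H_y(t)+F(y)\bigr)=O(L),
\]
where the gradients are evaluated at $(M,W_t)$. By Chebyshev's inequality, $\Lambda\le(1-3\theta)L$ with conditional probability $1-o(1)$. This is (b).
\end{proof}

We will use three classical facts.
\begin{itemize}
\item For a fixed angle $\phi\in(0,\pi/2)$, the sphere $S^{D-1}$ can be covered by $(\sin\phi)^{-D}e^{o(D)}$ caps of angular radius $\phi$ \cite{Wyner}.
\item A smooth density $f$ on $\R^D$ with Fisher information $\mathcal J=\int\|\nabla f\|^2/f$ has differential entropy at least $\frac D2\log(2\pi eD/\mathcal J)$. This is Stam's inequality; see \cite{DCT}.
\item A set of diameter at most $2R$ in $\R^D$ has volume at most that of a ball of radius $R$, and hence at most $(2\pi eR^2/D)^{D/2}$. This is the isodiametric inequality.
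\end{itemize}

\lowerthm*
\begin{proof}
We construct a random set that is an $(n,m)$-set with probability $1-o(1)$. On this set, every deterministic one-way scheme satisfying \eqref{eq:short} will succeed with probability $o(1)$. Averaging over the randomness of a scheme then proves the theorem, since $c_1$ can be taken arbitrarily close to $4+2\sqrt3$.

\emph{The point set.} Let $D=\lceil BL\rceil$, where $B$ is large in terms of $\theta$. By the covering bound with $\cos^2\phi=2(1-3\theta)/B$, there is a set $V\subset S^{D-1}$ with $|V|\le n^{1-2\theta}$ and
\begin{equation}\label{eq:cover}
\max_{f\in V}\ip fz\ge\sqrt{2(1-3\theta)/B}\,\|z\|\qquad(z\in\R^D).
\end{equation}

Put $b=(\sqrt3-1)/\sqrt2$. A \emph{group of scale $t$} has a uniform center $w_0\in\T$ and a $d'\times D$ standard Gaussian matrix $\Gamma$. It contributes to $S_B$ the points
\[
x_f=w_0+\sqrt t\,\bigl(b\,\Gamma f+\sqrt\theta\,Z_f\bigr),\qquad f\in V.
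\]
It contributes to $S_A$ a total of $\lceil n^{1-2\theta}\rceil$ points of the form
\begin{equation}\label{eq:alice}
y=w_0+\sqrt t\,\bigl(\Gamma\zeta+\sqrt{1+\omega v}\,Z\bigr).
\end{equation}
Here $Z_f$ and $Z$ are standard Gaussian, $\zeta\sim N(0,(\theta\kappa)^{-1}I_D)$, and $\omega$ is a uniform sign. These variables are drawn independently for every point. Take $\lceil L\rceil$ independent groups of each scale $t_i\ge t_0/\theta$, and embed all points by $\iota$. For large $n$ there are at most $n$ points.

Condition on the variables $\zeta$ and $\omega$. The difference of two points in the same group then has independent $N(0,s)$ coordinates modulo $2\pi$, for some $s\ge4m^2$. Their squared distance on the sphere is an average of $d'$ independent bounded variables with mean
\[
\Psi(s)=2-2e^{-s/2}\ge2m^2 .
\]
For points in different groups the mean is $2$. By Hoeffding's inequality and the assumption on $d$, with probability $1-o(1)$ all squared distances are within a factor $1\pm\epsilon^2$ of their means. In that case we have an $(n,m)$-set, and all its inner products are at least $-\epsilon^2$.

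For the pair $y,x_f$, the variance $s$ equals
\[
s_f(\zeta,\omega)=t\bigl(1+\omega v+\theta+\|\zeta-bf\|^2\bigr).
\]
Call a list $o=(o_f)_{f\in V}$ \emph{valid} for $(\zeta,\omega)$ if $|o_f/\Psi(s_f(\zeta,\omega))-1|\le\epsilon+4\epsilon^2$ for all $f$. We round the decoder's outputs to powers of $1+\epsilon^2$ in $[m^2/2,8]$, so that there are finitely many possible lists. It suffices to show that the decoder produces valid lists for all points of $S_A$ with probability $o(1)$. We may tell it the group of every point and all the pairs $(w_0,\Gamma)$.

\emph{The set on which a list is valid.} Let $t$ and $A$ be given by Lemma~\ref{lem:scale}. Consider one point $y$ of $S_A$ in a group of scale $t$, with codeword $M$. Let $o=o(w_0,\Gamma,M)$ be the list with the greatest conditional probability of being valid.

Let $\mathcal K=\mathcal K(w_0,\Gamma,M)$ be the set of vectors $\zeta$ with $\|\zeta\|^2\le2D/(\theta\kappa)$ such that $o$ is valid for both $(\zeta,1)$ and $(\zeta,-1)$. For small $\epsilon$ we have $2D/(\theta\kappa)\le\theta\epsilon$. So on $\mathcal K$ we have $s_f/t=1+b^2+O(\theta)$, and in particular $s_f\le2\theta$. In this range $s\Psi'(s)/\Psi(s)=1-O(\theta)$.

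If $\zeta,\zeta'\in\mathcal K$, then the same list is valid for $(\zeta,1)$ and $(\zeta',-1)$. Hence, for all $f\in V$,
\[
2v+2b\ip{\zeta'-\zeta}f-\theta\epsilon\le\frac{s_f(\zeta,1)-s_f(\zeta',-1)}t\le\bigl(2(1+b^2)+O(\theta)\bigr)\epsilon .
\]
By \eqref{eq:cover}, $\mathcal K$ has diameter at most $2R$, for a deterministic $R>0$ satisfying
\[
R\sqrt{\frac\kappa D}\le\frac{(1+b^2)\sqrt{c_2}-2}{2\sqrt2\,b}+O(\theta).
\]
Our choice of $b$ gives $(2+2\sqrt2b)/(1+b^2)=1+\sqrt3>\sqrt{c_2}$, so the fraction above is less than $1$. For small $\theta$ there is therefore a constant $\xi>0$, independent of $n$, such that
\begin{equation}\label{eq:gap}
(1+3\theta)\kappa R^2/D\le e^{-\xi}.
\end{equation}

\emph{A reference experiment.} In the reference experiment, $y$ is drawn from \eqref{eq:alice} with $\omega=0$. We keep the same functions $o$ and $\mathcal K$. Put $W=w_0+\sqrt t\,\Gamma\zeta$. Since $w_0$ is uniform, the pair $(y,W)$ has the law of $(Y,W_t)$ and is independent of $(\Gamma,\zeta)$. Let $Q$ be the law of this experiment conditioned on $y\in A$. The independence persists under $Q$.

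Under $Q$, the conditional density of $\zeta$ given $(w_0,\Gamma,M)$ is proportional to
$e^{-\theta\kappa\|\zeta\|^2/2}\,p_t^A(M,w_0+\sqrt t\,\Gamma\zeta)$.
By Lemma~\ref{lem:scale}(a), its expected Fisher information is
\[
\e_Q\bigl\|-\theta\kappa\zeta+\sqrt t\,\Gamma^T\nabla\log p_t^A(M,W)\bigr\|^2=\theta\kappa D+DtJ^A(t)\le(1+3\theta)\kappa D .
\]
Stam's inequality and Jensen's inequality bound the conditional entropy from below:
\[
h_Q(\zeta\mid w_0,\Gamma,M)\ge\frac D2\log\frac{2\pi e}{(1+3\theta)\kappa}.
\]

For an upper bound, let $\beta=Q(\zeta\notin\mathcal K)$ and condition on whether $\zeta\in\mathcal K$. On this event we use the isodiametric inequality. On its complement, $\|\zeta\|^2$ has conditional mean at most $D/(\beta\theta\kappa)$, and we use the fact that Gaussians maximize entropy for a given second moment. Thus
\[
h_Q(\zeta\mid w_0,\Gamma,M)\le\log2+(1-\beta)\frac D2\log\frac{2\pi eR^2}D+\beta\frac D2\log\frac{2\pi e}{\beta\theta\kappa}.
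\]
Together with \eqref{eq:gap}, the two bounds give
\[
(1-\beta)\xi\le\frac{2\log2}D+\beta\log\frac{1+3\theta}{\beta\theta}.
\]
Hence $\beta\ge\beta_0$ for large $n$, where $\beta_0>0$ depends only on $\xi$ and $\theta$.

\emph{Return to the true experiment.} Let $\mathcal E$ be the event that \eqref{eq:likelihood} holds at $(M,W)$ and that $o$ is invalid for at least one of $(\zeta,1)$ and $(\zeta,-1)$. This event is determined by $(w_0,\Gamma,\zeta,M)$. We have $Q(\|\zeta\|^2>2D/(\theta\kappa))=o(1)$, so Lemma~\ref{lem:scale}(b) gives $Q(\mathcal E)\ge\beta_0-o(1)$.

Let $q(w_0,\Gamma)$ be the probability of $\mathcal E$ given $(w_0,\Gamma)$ in the reference experiment, without conditioning on $y\in A$. Its mean is at least $|A|(\beta_0-o(1))\ge2q_0$, for a constant $q_0>0$ independent of $n$ and $\varphi$. So $q(w_0,\Gamma)\ge q_0$ with probability at least $q_0$.

Given $(w_0,\Gamma,\zeta)$, the codeword has law $p_t(\cdot,W)$ in the reference experiment. In the true experiment with sign $\omega$, it has law $p_{t(1+\omega v)}(\cdot,W)$. By \eqref{eq:likelihood}, in the true experiment
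\[
\prob(o\text{ is invalid}\mid w_0,\Gamma)\ge\tfrac12n^{-1+3\theta}q(w_0,\Gamma).
\]

Given everything the decoder knows, the pairs $(\zeta,\omega)$ of different points are independent. The law of each depends only on its own $(w_0,\Gamma,M)$. So no decoder is more likely to produce only valid lists than the one that outputs $o$ for every point. With probability at least $1-(1-q_0)^{L}=1-o(1)$, some group of scale $t$ has $q(w_0,\Gamma)\ge q_0$. The lists in such a group are all valid with probability at most
\[
\bigl(1-\tfrac12q_0n^{-1+3\theta}\bigr)^{n^{1-2\theta}}\le\exp(-q_0n^\theta/2)=o(1).\qedhere
\]
\end{proof}

\appendix
\section{Technical lemmas}

\begin{lemma}\label{lem:conc}
Let $g_1,\dots,g_k$ be independent standard Gaussian vectors and let $1\le s\le k$. Each of the following bounds holds with probability at least $1-2e^{-s}$.
\begin{enumerate}
\item[(a)] For a fixed symmetric matrix $\Sigma$,
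\[
\Bigl|\frac1k\sum_ig_i^T\Sigma g_i-\operatorname{tr}\Sigma\Bigr|\le2\|\Sigma\|_F\Bigl(\sqrt{\frac sk}+\frac sk\Bigr).
\]
\item[(b)] Let $a,b$ be fixed vectors. Let $(e_i,e_i')$ be i.i.d.\ pairs of centered variables, bounded by $\Delta$ and independent of the $g_i$. Then
\[
\Bigl|\frac1k\sum_i\bigl(\ip{g_i}ae_i'+\ip{g_i}be_i+e_ie_i'-\e\, e_ie_i'\bigr)\Bigr|\le C\Delta(\|a\|+\|b\|+\Delta)\sqrt{\frac sk}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a symmetric matrix $A$ and a standard Gaussian vector $g$, we have
\[
\prob\bigl(g^TAg-\operatorname{tr}A>2\|A\|_F\sqrt s+2\|A\|s\bigr)\le e^{-s};
\]
see \cite[Example 2.12]{BLM}. Apply this to $\pm A$, where $A$ is block diagonal with $k$ blocks $\Sigma/k$. This proves (a).

The summands in (b) are independent and centered, with subexponential norm at most $C\Delta(\|a\|+\|b\|+\Delta)$. So (b) follows from Bernstein's inequality.
\end{proof}

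Part (a) applies to $E_F(a,b)$ with $\Sigma=(ab^T+ba^T)/2$, for which $\|\Sigma\|_F\le\|a\|\|b\|$.

\begin{lemma}\label{lem:heat}
Let $\Omega\subset\T$ have positive measure. For $s>0$ put $p_s(w)=\prob(w+\sqrt sZ\in\Omega)$ and $j(s)=\int\|\nabla p_s\|^2/p_s$.
\begin{enumerate}
\item[(a)] The derivative of $-\int p_s\log p_s$ is $j(s)/2$, and $j$ is nonincreasing.
\item[(b)] At every point, $s\|\nabla\log p_s\|^2\le2\log(1/p_s)$.
\item[(c)] If $\psi$ is a smooth positive function with $\psi'>0$, then
\[
\frac d{ds}\int p_s\log\frac{p_s}{p_{\psi(s)}}\le\frac{(\psi'(s)-1)^2}{8\psi'(s)}\,j(s).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $p_s$ is smooth and positive, and it solves the heat equation $\partial_sp_s=\frac12\sum_i\partial_i^2p_s$. The first claim of (a), which is de Bruijn's identity, follows by integration by parts. The functional $\int\|\nabla p\|^2/p$ is convex and translation invariant, so convolution with a probability measure does not increase it. This gives the second claim.

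For (b), Gaussian integration by parts shows that $z=\sqrt s\,\nabla\log p_s(w)$ is the mean of $Z$ given $w+\sqrt sZ\in\Omega$. By Jensen's inequality,
\[
e^{\|z\|^2}\le\e\bigl[e^{\ip zZ}\bigm|w+\sqrt sZ\in\Omega\bigr]\le e^{\|z\|^2/2}/p_s(w).
\]

For (c), put $a=\nabla\log p_s$ and $b=\nabla\log(p_s/p_{\psi(s)})$. By the heat equation and integration by parts, the derivative equals
\[
-\frac12\int p_s\ip ab+\frac{\psi'}2\int p_s\ip b{a-b}=\frac12\int p_s\Bigl((\psi'-1)\ip ab-\psi'\|b\|^2\Bigr).
\]
Maximizing the integrand over $b$ gives the claim.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AK} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{FOCS}, 2017.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BGK} M.~Burr, S.~Gao, and F.~Knoll. Optimal bounds for Johnson-Lindenstrauss transformations. \emph{J. Mach. Learn. Res.}, 19, 2018.
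\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22, 2003.
\bibitem{DCT} A.~Dembo, T.~M. Cover, and J.~A. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory}, 37, 1991.
\bibitem{EM} B.~Efron and C.~Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. \emph{J. Amer. Statist. Assoc.}, 66, 1971.
\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
\bibitem{GS} R.~M. Gray and T.~G. Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. In \emph{STOC}, 2019. arXiv:1901.09100.
\bibitem{IWnn} P.~Indyk and T.~Wagner. Approximate nearest neighbors in limited space. In \emph{COLT}, 2018. arXiv:1807.00112.
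\bibitem{IW} P.~Indyk and T.~Wagner. Optimal (Euclidean) metric compression. \emph{SIAM J. Comput.}, 51, 2022. arXiv:2110.03152.
\bibitem{Jacques} L.~Jacques. A quantized Johnson-Lindenstrauss lemma: The finding of Buffon's needle. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem{Jain} V.~Jain. The sharp dimension bound in the Johnson-Lindenstrauss lemma. arXiv:2608.13782, 2026.
\bibitem{JW} T.~S. Jayram and D.~P. Woodruff. Optimal bounds for Johnson-Lindenstrauss transforms and streaming problems with subconstant error. \emph{ACM Trans. Algorithms}, 9, 2013.
\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.
\bibitem{KH} K.~Kang and G.~Hooker. Random projections with control variates. In \emph{ICPRAM}, 2017.
\bibitem{KOR} E.~Kushilevitz, R.~Ostrovsky, and Y.~Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM J. Comput.}, 30, 2000.
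\bibitem{LR} B.~Leroux and L.~Rademacher. Euclidean distance compression via deep random features. arXiv:2403.01327, 2024.
\bibitem{LHC} P.~Li, T.~Hastie, and K.~Church. Improving random projections using marginal information. In \emph{COLT}, 2006.
\bibitem{LY} P.~Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.}, 156, 1986.
\bibitem{MWY} M.~Molinaro, D.~P. Woodruff, and G.~Yaroslavtsev. Beating the direct sum theorem in communication complexity with implications for sketching. In \emph{SODA}, 2013.
\bibitem{Wyner} A.~D. Wyner. Random packings and coverings of the unit $n$-sphere. \emph{Bell System Tech. J.}, 46, 1967.
\end{thebibliography}

\end{document}
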